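# Fractional cavity fields for matchings in random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the low temperature limit of the monomer-dimer model on sparse random graphs whose degree distribution has finite variance and includes some degree above two. The cavity fields of this model are usually taken to freeze on the integers −1, 0, 1. We prove that they need not. Let $k$ be the number of global maxima of the function that determines the size of the maximum matching, and assume that these maxima are non-degenerate. Then the fields freeze on the points $-1+2j/k$, and the energy exceeds its ground state value by $(A+o(1))e^{-2\beta/k}$. For $k\ge2$, the limiting fraction of non-zero adjacency eigenvalues in $[-x,x]$ is asymptotic to a constant times $x^{2/k}$. We also derive an equation of state for nearby degree distributions. Every $k\ge2$ occurs with bounded degrees. When the degrees lie in a fixed finite set and are at least three, $k\ge3$ along the whole threshold for the existence of an almost perfect matching.

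## 1. Introduction

The matchings of a sparse random graph form one of the few disordered systems whose replica symmetric cavity solution is known to be exact at all temperatures. Zdeborová and Mézard [1] derived this solution for a general degree distribution. To reach the maximum matchings, they observed numerically that the distribution of cavity fields develops three peaks, at $h=-1,0,1$, and they expanded around these peaks in "evanescent" fields of order $1/\beta$ [2]. Integer values are what one expects, since at zero temperature a field is a difference of two integer energies. In other diluted models, non-integer fields are read as a sign that replica symmetry is broken [3].

Here we ask whether the three peaks are the only possibility. They are not. The size of the maximum matching is determined by the maximum of an explicit function $F$ on $[0,1]$. We show that the peaks are determined by the *number* $k$ of points at which this maximum is attained. Regular and Erdős–Rényi graphs have $k\le2$, and for them the picture of [1] is correct. For $k=3$ non-degenerate maxima there are peaks at $h=\pm1/3$, and every rational number in $(-1,1)$ is a peak for some ensemble of bounded degree.

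Our main result is the full leading behaviour at low temperature when the maxima are non-degenerate. It covers the peaks, their weights, the evanescent fields, the energy, the end of the entropy curve, and the spectrum near zero. The mechanism is an exact sum rule. It forces each maximum of $F$ to open a gap of width about $\log[1/(\epsilon-\epsilon_0)]$ in the distribution of $\beta h$, where $\epsilon-\epsilon_0$ is the excess energy. The $k$ gaps must share the interval $[-\beta,\beta]$, and so they share it equally.

The finite temperature solution was made rigorous in [4–7], and Bordenave, Lelarge and Salez [5] computed the ground state energy. The closest work to ours is that of Coste and Salez [8], who separated the case of one non-degenerate maximum from the case of several maxima through the spectrum near zero. They did not determine the order of magnitude in the second case. Our sum rule extends their mass transport identity [8, Section 2.3] from the outermost gap to all the gaps.

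Two related structures appear elsewhere. Enriquez, Liu, Ménard and Perchet [9] study the heaviest maximum matching for random edge weights. They split their messages into a macroscopic and a microscopic part, and our levels play the role of the first. They do not treat the Boltzmann measure, and their convergence theorem for the perturbed problem [9, Theorem 1.6] assumes $k\le2$. For dense random matrices with a triangular pattern of zero blocks, Krüger and Renfrew [10] and Kolupaiev [11] found rational scaling exponents and the same family of spectral singularities. There the blocks are prescribed and the self-consistent equation is finite dimensional. Here all degree classes are connected to each other, and the equation is distributional.

Section 2 fixes the notation and recalls the known results. Section 3 states and proves the general theorems. Section 4 applies them to specific ensembles and constructs examples for every $k\ge2$. Section 5 lists what remains open.

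## 2. Background and notations

### 2.1 Statistical physics description

A matching $M$ of a graph on $N$ vertices has energy $N-2|M|$ and Boltzmann weight $z^{N-2|M|}$, where $z=e^{-\beta}$. We consider the configuration model with degree distribution $\mathcal Q$, or the Erdős–Rényi graph when $\mathcal Q$ is Poissonian. The limit $N\to\infty$ is always taken first. **Throughout, $\mathcal Q$ has a finite second moment and $\mathcal Q(d)>0$ for some $d\ge3$.**

Let $c$ be the mean degree, and put
$$\varphi(x)=\sum_d\mathcal Q(d)x^d,\qquad g=\varphi'/c,\qquad G(u)=g(1-u).$$
Let $D$ and $\hat D$ have generating functions $\varphi$ and $g$. In terms of $Y=e^{\beta h}$, the recursion for the cavity field $h$ is
$$Y=\Big(z+\sum_{i=1}^{\hat D}Y_i\Big)^{-1}.\tag{1}$$

### 2.2 Rigorous results

**Theorem 1 (finite temperature [4–7]; spectral formula [12,13]):** For each $z>0$, recursion (1) on the Galton–Watson tree with offspring $\hat D$ has almost surely a unique solution in $[0,1/z]$. The energy and entropy densities converge to limits $\epsilon(\beta)$ and $s(\beta)$ with $ds=\beta\,d\epsilon$, and
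$$\epsilon=\mathbb E\,\frac zS=\int\frac{z^2}{z^2+t^2}\,\mu(dt),\qquad S=z+\sum_{i=1}^DY_i .\tag{2}$$
Here the $Y_i$ are independent copies of $Y$, and $\mu$ is the limiting eigenvalue distribution of the adjacency matrix.

We write $\mathcal P_\beta$ for the law of $h$, and $s_0=\lim_{\beta\to\infty}s(\beta)$. Define
$$H(u,v)=\varphi(1-u)+\varphi(1-v)+cuv-1,\qquad F(u)=H(u,G(u)).$$

**Theorem 2 (Bordenave, Lelarge and Salez [5,13]):** The fraction of vertices left unmatched by a maximum matching converges to $\epsilon_0=\max_{[0,1]}F$. Moreover $\mu(\{0\})=\epsilon_0$.

On a finite graph, the entropy is at least $\beta$ times the excess energy and at most $\log2$ times the number of edges. Hence
$$0\le\epsilon-\epsilon_0\le c/\beta .\tag{3}$$

### 2.3 The maxima of $F$

One has $F'(u)=c\,g'(1-u)[G(G(u))-u]$. It follows that every maximizer of $F$, including an endpoint, is a fixed point of $G\circ G$. At such a point $F(G(u))=F(u)$, so $G$ is a decreasing involution of the set of maximizers. We call $\mathcal Q$ *non-degenerate* if $(G\circ G)'<1$ at every maximizer. The maximizers are then finite in number.

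Whenever their number $k$ is finite, we list them as $u_1>\dots>u_k$ and set $u_0=1$, $u_{k+1}=0$. With $\bar j=k+1-j$ we have $G(u_j)=u_{\bar j}$. We use the notation
$$p_j=u_j-u_{j+1},\qquad h_j=-1+\frac{2j}k\qquad(0\le j\le k),$$
$$r_j=g'(1-u_j),\qquad \theta_j=r_jr_{\bar j}=(G\circ G)'(u_j)\qquad(1\le j\le k).$$
The weights $p_1,\dots,p_{k-1}$ are positive. The weights $p_0$ and $p_k$ are either both positive or both zero, and in the second case $\mathcal Q(1)=0$.

**Theorem 3 (Coste and Salez [8]):** The integral $\int_{t\ne0}t^{-2}\mu(dt)$ is finite if and only if $k=1$ and $\mathcal Q$ is non-degenerate. If $F$ has several maximizers, then $\mu(0<|t|\le x)$ is not $o(x)$ as $x\to0$.

## 3. Cavity method at low temperature: general formalism

### 3.1 Main results

**Theorem 4:** Let $\mathcal Q$ be non-degenerate, with $k$ maximizers. There is a constant $A\in(0,\infty)$ such that the following hold.

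(a) As $\beta\to\infty$,
$$\mathcal P_\beta\to\sum_{j=0}^kp_j\,\delta_{h_j}.$$
More precisely, $\mathcal P_\beta=\sum_jp_j\mathcal P_{\beta,j}$, where $\beta(h-h_j)$ converges in law under $\mathcal P_{\beta,j}$.

(b) $\epsilon(\beta)-\epsilon_0\sim Ae^{-2\beta/k}$.

(c) As a function of $\delta=\epsilon-\epsilon_0\to0$, the entropy is
$$s=s_0+\frac k2\,\delta\Big[\log\frac A\delta+1+o(1)\Big].$$

(d) If $k=1$, then $\int_{t\neq0}t^{-2}\mu(dt)=A$. If $k\ge2$, then
$$\mu(0<|t|\le x)\sim A\,\frac{\sin(\pi/k)}{\pi/k}\,x^{2/k}\qquad(x\to0).$$

Having $k\ge3$ requires a tie between maxima, so we also describe what happens when the tie is slightly broken. We write $\mathcal Q_n\to\mathcal Q$ if $\sum_d(1+d^2)|\mathcal Q_n(d)-\mathcal Q(d)|\to0$, and if in addition $\mathcal Q_n(1)=0$ whenever $\mathcal Q(1)=0$. Then $G_n\to G$ in $C^1[0,1]$.

If $\mathcal Q$ is non-degenerate, the contraction principle gives a unique fixed point $u_j^{(n)}$ of $G_n\circ G_n$ near each $u_j$. These points converge to $u_j$ and satisfy $G_n(u_j^{(n)})=u_{\bar j}^{(n)}$. If $u_k=0$, then $u_k^{(n)}=0$. Put $e_j=F_n(u_j^{(n)})$.

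**Theorem 5 (equation of state):** Let $\mathcal Q$ be non-degenerate, with $k$ and $A$ as above. If $\mathcal Q_n\to\mathcal Q$ and $\beta_n\to\infty$, at any relative speed, then the energy $\epsilon$ of $\mathcal Q_n$ at $\beta_n$ satisfies
$$\prod_{j=1}^k(\epsilon-e_j)\sim A^k e^{-2\beta_n}.\tag{4}$$

Part of the picture holds without non-degeneracy.

**Theorem 6:** Assume only that $k$ is finite.

(a) $\liminf_{\beta\to\infty}e^{2\beta/k}(\epsilon-\epsilon_0)>0$.

(b) If $k\le2$, then $\mathcal P_\beta\to\sum_jp_j\delta_{h_j}$.

(c) If $\theta_j\ge1$ for some maximizer $u_j\in(0,1)$, then $e^{2\beta/k}(\epsilon-\epsilon_0)\to\infty$.

We prove the three theorems together. Fix a sequence $(\mathcal Q_n,\beta_n)$ with $\beta_n\to\infty$. Either it is as in Theorem 5, or $\mathcal Q_n=\mathcal Q$, $k$ is finite and $e_j=\epsilon_0$.

We drop the index $n$. Thus $u_j,p_j,r_j,\theta_j$ refer to $\mathcal Q_n$, and take their limiting values in statements about limit laws. Constants $C$ do not depend on $n$, and $X\ll X'$ means that $X/X'\to0$ in probability. By (3) and the uniform convergence of $F_n$,
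$$\Delta_j:=\epsilon-e_j\to0,\qquad\text{and}\qquad\Delta_j=\Delta_{\bar j}.$$

### 3.2 Levels and a sum rule

We attach to each cavity field a *level* $\ell\in\{0,\dots,k\}$, with $\mathbb P(\ell\ge j)=u_j$ and with the update rule
$$\ell=k-\max_{i\le\hat D}\ell_i\qquad(\max\emptyset=0).\tag{5}$$
This law is invariant under (5), because $G(u_j)=u_{\bar j}$.

To couple $\ell$ with $Y$, draw independent levels at generation $m$ of the Galton–Watson tree and apply (5) towards the root. The resulting laws of the first $m$ labelled generations are consistent in $m$. Kolmogorov's theorem gives a labelled tree whose subtrees at the children of the root are independent copies of the whole, as in [14]. We call this labelled tree a *message*. Its pair $(Y,\ell)$ is obtained by (1) and (5) from $\hat D$ independent incoming messages.

Let $\hat N_j$ count those incoming messages whose level is at least $j$. Then
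$$\ell\ge\bar j\iff\hat N_j=0 .$$
We call level $j$ *occupied* if $p_j>0$. By Section 3.1, an unoccupied level is empty for all large $n$.

A *vertex* receives $D$ independent messages $\xi_i$. Let $N_j$ count those of level at least $j$, and let $S_j$ be the sum of their $Y_i$. Along edge $i$ the vertex sends back the message $\xi_i'$ built from the other $D-1$. Size-biasing gives
$$\mathbb E\sum_{i=1}^Df(\xi_i,\xi_i')=c\,\mathbb Ef(\xi,\xi'),\tag{6}$$
where $\xi,\xi'$ are independent messages. The occupation probability of an edge is $\sigma=YY'/(1+YY')$. On edge $i$ it equals $Y_i/S$.

For a set $\mathsf A$ of messages, let $S_{\mathsf A}$ be the sum of the $Y_i$ with $\xi_i\in\mathsf A$, and put
$$R(\mathsf A)=\mathbb E[1-S_{\mathsf A}/S;\ S_{\mathsf A}>0].$$

**Lemma 1.** If $\mathsf A$ and $\mathsf B$ have probabilities $u$ and $v$, then
$$\epsilon-H(u,v)=R(\mathsf A)+R(\mathsf B)-c\,\mathbb E[1-\sigma;\ \xi\in\mathsf A,\xi'\in\mathsf B]-c\,\mathbb E[\sigma;\ \xi\notin\mathsf A,\xi'\notin\mathsf B].\tag{7}$$
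Moreover, for $1\le j\le k$,
$$\Delta_j=\mathbb E\Big[\frac{S-S_j}S;\ N_j\ge2\Big]+\mathbb E\Big[\frac zS;\ N_{\bar j}\ge1\Big].\tag{8}$$

*Proof.* By (6), $c\,\mathbb E\sigma=1-\epsilon$ and
$$c\,\mathbb E[\sigma;\xi\in\mathsf A]=\mathbb E[S_{\mathsf A}/S]=1-\varphi(1-u)-R(\mathsf A).$$
The same holds for $\mathsf B$. Multiply the identity
$$1_{\xi\in\mathsf A}+1_{\xi'\in\mathsf B}=1+1_{\xi\in\mathsf A,\xi'\in\mathsf B}-1_{\xi\notin\mathsf A,\xi'\notin\mathsf B}$$
by $c\sigma$ and take expectations. This gives (7).

Now take $\mathsf A=\{\ell\ge j\}$ and $\mathsf B=\{\ell\ge\bar j\}$, so that $H(u,v)=e_j$. An outgoing message lies in $\mathsf B$ exactly when none of the other incoming messages lies in $\mathsf A$. The same holds with $\mathsf A$ and $\mathsf B$ exchanged.

By (6), the first subtracted term in (7) equals $\mathbb E[1-S_j/S;N_j=1]$. After exchanging $\xi$ and $\xi'$, the second equals
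$$\mathbb E[(S-z-S_{\bar j})/S;\ N_{\bar j}\ge1]=R(\mathsf B)-\mathbb E[z/S;\ N_{\bar j}\ge1].$$
This gives (8). ∎

### 3.3 One scale for each level

Let $Y^{(j)}$ have the law of $Y$ given $\ell=j$. Different copies are taken independent. Fix $d\ge3$ with $\mathcal Q(d)>0$.

**Lemma 2.** If $j\ge1$ is occupied, then $z\ll Y^{(j)}$, and $Y^{(i)}\ll Y^{(j)}$ for every occupied $i<j$.

*Proof.* In (8), keep only the vertices of degree $d$ that receive one message of level $i$ and $d-1$ of level $j$, or else $d$ messages of level $j$. These two choices give
$$C\Delta_j\ge\mathbb E\,\frac{z+Y^{(i)}}{z+Y^{(i)}+Y^{(j)}_1+\dots+Y^{(j)}_{d-1}},\qquad C\Delta_j\ge\mathbb E\,\frac z{z+Y^{(j)}_1+\dots+Y^{(j)}_d}.\tag{9}$$
Hence $\mathbb P(\max_{m<d}Y^{(j)}_m\le KY^{(i)})\to0$ for each fixed $K$. By Jensen's inequality, this probability is at least $\mathbb P(Y^{(j)}\le KY^{(i)})^{d-1}$. The same argument applies to $z$. ∎

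So every maximizer opens a gap. We next show that there are no other gaps. We use the elementary bounds
$$z/(1+\hat D)\le Y\le1/z\qquad(z\le1).\tag{10}$$

**Lemma 3.** For each occupied $j$ there are numbers $m_j>0$, depending on $n$, such that $\log(Y^{(j)}/m_j)$ is tight.

*Proof.* Suppose not. Along a subsequence, and for some $\eta>0$, the $\eta$- and $(1-\eta)$-quantiles of $\log Y^{(j)}$ are at distance $L\to\infty$. Cut the interval between them into $\lfloor\sqrt L\rfloor$ equal pieces. Let $\log\lambda$ be the midpoint of a piece of least probability. Then $|\log(Y^{(j)}/\lambda)|\to\infty$ in probability, and each side of $\lambda$ carries probability at least $\eta$.

By Lemma 2, the lower levels are $\ll\lambda$ and the higher levels are $\gg\lambda$. Thus $|\log(Y/\lambda)|\to\infty$ in probability. By (10) and the tightness of $\hat D$, we also have $z\ll\lambda\ll1/z$.

Apply (7) to $\mathsf A=\{Y>\lambda\}$ and $\mathsf B=\{Y>1/\lambda\}$. By (1), $Y\ll1/\lambda$ when some incoming message lies in $\mathsf A$, and $Y\gg1/\lambda$ otherwise. Therefore $|\log(Y\lambda)|\to\infty$ in probability, and $v=G(u)+o(1)$.

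Each of the four terms on the right of (7) now tends to zero, by bounded convergence:

- $S_{\mathsf A}/S\to1$ on $\{S_{\mathsf A}>0\}$, and likewise for $\mathsf B$;
- $YY'\to\infty$ when $\xi\in\mathsf A$ and $\xi'\in\mathsf B$;
- $YY'\to0$ when $\xi\notin\mathsf A$ and $\xi'\notin\mathsf B$.

So every limit point of $u$ maximizes $F$. But these limit points lie in $[u_{j+1}+\eta p_j,\ u_j-\eta p_j]$, which contains no maximizer. ∎

We now fix the scales. Put $\lambda_0=z$ and $\lambda_k=1/z$, and put $\lambda_{k/2}=1$ if $k$ is even. For $0<j<k/2$, define $\lambda_j$ by
$$\mathbb E\,\frac{Y^{(j)}}{Y^{(j)}+\lambda_j}=\frac12,$$
and put $\lambda_{k-j}=1/\lambda_j$. The *evanescent field* is $W=Y/\lambda_\ell$. Note that
$$\lambda_j/\lambda_{j-1}=\lambda_j\lambda_{\bar j},\qquad\prod_{j=1}^k\frac{\lambda_{j-1}}{\lambda_j}=z^2.\tag{11}$$

**Lemma 4.** The variable $\log W$ is tight, and $\lambda_{j-1}/\lambda_j\le C\Delta_j$ for $1\le j\le k$. Every limit law of $(W,\ell)$ is invariant under
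$$\ell=k-\max_{i\le\hat D}\ell_i,\qquad\frac1W=1_{\ell=k}+\sum_{i:\ \ell_i=k-\ell}W_i,\tag{12}$$
and satisfies
$$\mathbb E\Big[\frac W{1+W}\,\Big|\,\ell=j\Big]=\frac12\qquad(0<j<k/2).\tag{13}$$

*Proof.* Let $j\ge1$ be occupied. On $\{\ell=k-j\}$ the highest incoming level is $j$, so Lemma 2 gives $1/Y=(1+o(1))\sum_{\ell_i=j}Y_i$ in probability. Hence $m_jm_{k-j}\asymp1$. It follows that $m_j\asymp\lambda_j$ for $0<j<k$.

Suppose that levels $0$ and $k$ are occupied. By (10), $m_0\ge z/C$. Since $0$ is not a maximizer, $\epsilon_0>F(0)=\mathcal Q(0)$. On the other hand, (2) gives
$$\epsilon-\mathcal Q_n(0)\le\mathbb E\,\frac z{z+Y}.$$
If $m_0/z\to\infty$ along a subsequence, the right side would tend to zero by Lemmas 2 and 3. Thus $m_0\asymp z$ and $m_k\asymp1/z$. This proves tightness.

For occupied $j$, the bound on $\lambda_{j-1}/\lambda_j$ follows from tightness and (9). We use the first inequality with $i=j-1$ if $j\ge2$, and the second if $j=1$. If level $k$ is empty, the case $j=k$ follows from the case $j=1$ by symmetry.

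In particular, all the ratios $\lambda_{j-1}/\lambda_j$ tend to zero. Passing to the limit in $1/W=(z+\sum_iY_i)/\lambda_{k-\ell}$ gives (12). Equation (13) is the limit of the definition of $\lambda_j$. ∎

For $k=2$, equation (12) is the system of three equations for the evanescent fields written in [1].

Lemma 4 and (11) prove Theorem 6(a). When $k\le2$ we have $\lambda_j=e^{\beta h_j}$, which proves Theorem 6(b).

### 3.4 Uniqueness of the evanescent fields

The inequality at the centre of the next proof is the concavity of the Bethe entropy, due to Vontobel [15].

**Lemma 5.** Equations (12) and (13) have at most one solution with $\mathbb P(\ell\ge j)=u_j$ for all $j$ and $\mathbb E|\log W|<\infty$.

*Proof.* Take two solutions. The laws of $(W,\tilde W,\ell)$ having these two marginals form a non-empty, convex, weakly compact set. Applying (12) to both coordinates maps this set continuously into itself. By the Schauder–Tychonoff theorem there is an invariant coupling. Put $\delta=\log(W/\tilde W)$.

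Consider a vertex with $D\ge1$ and highest incoming level $m$. Define
$$T=1_{m=0}+\sum_{\ell_i=m}W_i,\qquad x_i=\frac{W_i1_{\ell_i=m}}T,\qquad x_0=\frac{1_{m=0}}T .$$
Define $\tilde T$ and $\tilde x$ in the same way from $\tilde W$. Both $x$ and $\tilde x$ are probability vectors.

By (12), $x_i$ equals $0$, $W_iW_i'/(1+W_iW_i')$ or $1$, according as $\ell_i+\ell_i'$ is below, equal to or above $k$. It is therefore a symmetric function of the two messages on edge $i$. By (6), the variable
$$X=\sum_{i=1}^D(x_i-\tilde x_i)(\delta_i-\delta_i')$$
has mean zero.

Only edges with $0<x_i<1$ contribute to $X$, and on these $W_i/W_i'=T^2x_i(1-x_i)$. Write
$$\Gamma(x,y)=(x-y)\log\frac{x(1-x)}{y(1-y)} .$$
We omit from the following sums all coordinates equal to $0$ or $1$. Then
$$X=\sum_{i\ge1}\Gamma(x_i,\tilde x_i)+2(x_0-\tilde x_0)\log\frac{x_0}{\tilde x_0}\ \ge\ \sum_{i\ge0}\Gamma(x_i,\tilde x_i).$$
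With $\zeta=x-\tilde x$ and $y=\tilde x+t\zeta$, the last sum equals
$$\int_0^1\Big(\Sigma-\sum_i\frac{\zeta_i^2}{1-y_i}\Big)dt,\qquad\Sigma=\sum_i\frac{\zeta_i^2}{y_i}.$$

Since $\zeta_i=-\sum_{l\ne i}\zeta_l$, the Cauchy–Schwarz inequality gives $\zeta_i^2\le(1-y_i)(\Sigma-\zeta_i^2/y_i)$. This is the same as $\zeta_i^2/(1-y_i)\le y_i\Sigma$. Summing over $i$ shows that $X\ge0$, so $X=0$ almost surely.

Equality requires that, for each $i$, the ratio $\zeta_l/y_l$ be constant over $l\ne i$. With at least three coordinates this forces $\zeta=0$.

Apply this to a vertex of degree $d\ge3$ whose incoming messages all have level $j$. We get $x=\tilde x$, and hence $\delta_1=\dots=\delta_d$. These variables are independent, so $\delta$ equals a constant $t_j$ on level $j$. If level $0$ is occupied, then $x_0=\tilde x_0$ gives $t_0=0$. Finally, (12) gives $t_{k-j}=-t_j$, and (13) gives $t_j=0$ for $0<j<k/2$. Thus $W=\tilde W$. ∎

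### 3.5 First moments and the equation of state

For $1\le j\le k$ put
$$a_j=\lambda_j\mathbb E[Y;\ell\le k-j],\qquad b_j=\lambda_j\mathbb E[1/Y;\ell\ge j],\qquad q_j=\lambda_j\mathbb E[Y;\hat N_j\ge2].$$
These are finite for each $n$, because $Y\le1/z$ and $\mathbb E\hat D<\infty$.

The event $\{\ell\ge j\}$ says that all incoming levels are at most $k-j$. The event $\{\ell\le k-j\}$ says that $\hat N_j\ge1$. When $\hat N_j=1$, we bound $Y$ by the inverse of the single incoming $Y_i$ of level at least $j$. From (1) we obtain
$$b_j=z\lambda_ju_j+r_{\bar j}a_j,\qquad a_j\le r_jb_j+q_j.\tag{14}$$

Pass to a subsequence along which $(W,\ell)$ converges in law. For the limit law, put
$$a_j^*=\mathbb E[W;\ell=k-j],\qquad b_j^*=\mathbb E[1/W;\ell=j],\qquad q_j^*=\mathbb E[W;\ell=k-j,\hat N_j\ge2].$$
The same computation, applied to (12), gives equalities:
$$b_j^*=1_{j=k}u_k+r_{\bar j}a_j^*,\qquad a_j^*=r_jb_j^*+q_j^*.\tag{15}$$

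**Lemma 6.** If $\mathcal Q$ is non-degenerate, then $a_j,b_j,q_j$ converge to the finite limits $a_j^*,b_j^*,q_j^*$. The variables under the three expectations are uniformly integrable.

*Proof.* If level $j$ is empty, all these quantities vanish. Otherwise, let $V$ have the law of $\lambda_j/Y$ given $\ell\ge j$. It is tight by Lemma 4, and $\mathbb EV=b_j/u_j$.

On $\{\hat N_j\ge2\}$ we have $\lambda_jY\le\min(V_1,V_2)$, where $V_1,V_2$ are independent copies of $V$. For any $K>0$,
$$\mathbb E[(\min(V_1,V_2)-K)_+]=\int_K^\infty\mathbb P(V>t)^2dt\le\mathbb P(V>K)\,\frac{b_j}{u_j}.\tag{16}$$
Thus $q_j\le K+\mathbb P(V>K)\,b_j/u_j$. By (14),
$$(1-\theta_j)a_j\le r_ju_jz\lambda_j+q_j,\tag{17}$$
and $z\lambda_j\to1_{j=k}$.

Choose $K$ so large that $\mathbb P(V>K)\,r_{\bar j}/u_j\le(1-\theta_j)/2$ for all large $n$. Then (14) and (17) show that $a_j$ and $b_j$ are bounded. Now (16) gives the uniform integrability of $\lambda_jY1_{\hat N_j\ge2}$, so $q_j\to q_j^*$.

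Fatou's lemma gives $a_j^*\le\liminf a_j<\infty$. Hence (15) can be solved:
$$(1-\theta_j)a_j^*=1_{j=k}r_ku_k+q_j^* .$$
Comparing with (17) gives $\limsup a_j\le a_j^*$. So $a_j\to a_j^*$, and $b_j\to b_j^*$ by (14). For non-negative variables, convergence in law together with convergence of the finite means implies uniform integrability. ∎

In the limit law, $W\le1$ on level $k$ and $1/W\le\hat D$ on level $0$. Together with Lemma 6, this gives $\mathbb E|\log W|<\infty$. By Lemma 5, when $\mathcal Q$ is non-degenerate, $(W,\ell)$ converges along the whole sequence to a law that depends only on $\mathcal Q$.

*Proof of Theorem 5.* Split $S-S_j$ in (8) into $z$ and the messages of level below $j$. Using (6) and (11), we get
$$\begin{aligned}\frac{\lambda_j}{\lambda_{j-1}}\Delta_j={}&c\,\mathbb E\,\frac{(\lambda_{\bar j}Y1_{\ell<j})(\lambda_jY'1_{\hat N_j'\ge2})}{1+YY'}\\&+z\lambda_{\bar j}\,\mathbb E\Big[\frac{\lambda_j}S;N_j\ge2\Big]+z\lambda_j\,\mathbb E\Big[\frac{\lambda_{\bar j}}S;N_{\bar j}\ge1\Big].\end{aligned}\tag{18}$$
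In the first term, the two factors of the numerator are independent and uniformly integrable. Where they do not vanish, $YY'\to0$ in probability. In the second term, $\lambda_j/S$ is at most $\lambda_j/Y_i$ for the first incoming message of level at least $j$, so it is uniformly integrable by Lemma 6. The third term is treated in the same way.

At a vertex receiving messages from the limit law, let $\omega=1/\sum_{\ell_i=1}W_i$ if the highest incoming level is $1$, and let $\omega=0$ otherwise. Then
$$\frac{\lambda_j}{\lambda_{j-1}}\Delta_j\ \to\ \kappa_j:=c\,a_{\bar j}^*q_j^*+1_{j=1}\,\mathbb E[\omega;N_1\ge2]+1_{j=k}\,\mathbb E\,\omega.\tag{19}$$
These constants are finite, and they are positive by Lemma 4. Multiplying (19) over $j$ and using (11) proves (4), with
$$A=(\kappa_1\cdots\kappa_k)^{1/k}.\qquad∎$$

*Proof of Theorem 4.* Take $\mathcal Q_n=\mathcal Q$. Then every $\Delta_j$ equals $\epsilon-\epsilon_0$, and (4) is statement (b). By (19),
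$$\lambda_j\sim e^{\beta h_j}\prod_{i\le j}\frac{\kappa_i}A .$$
Since $\beta h=\log\lambda_\ell+\log W$, statement (a) follows, with $\mathcal P_{\beta,j}$ the law of $h$ given $\ell=j$.

Integrating $ds=\beta\,d\epsilon$ gives
$$s-s_0=\beta(\epsilon-\epsilon_0)+\int_\beta^\infty(\epsilon(\beta')-\epsilon_0)\,d\beta' .$$
Together with (b), this proves (c).

Finally, by (2) and Theorem 2,
$$\int_{t\ne0}\frac{z^2}{z^2+t^2}\,\mu(dt)\sim Az^{2/k}.$$
For $k=1$, statement (d) follows by monotone convergence. For $k\ge2$ it follows from Karamata's Tauberian theorem for Stieltjes transforms [16], applied in the variable $t^2$. The constant comes from $\int_0^\infty(1+y)^{-1}d(y^{1/k})=(\pi/k)/\sin(\pi/k)$. ∎

*Proof of Theorem 6(c).* Suppose that $\epsilon-\epsilon_0\le Cz^{2/k}$ along a sequence. By Lemma 4 and (11), every ratio $\lambda_{i-1}/\lambda_i$ is then of order $z^{2/k}$. Hence the left side of (18) is bounded for each index.

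Pass to a limit law and apply Fatou's lemma to the first term of (18), with index $\bar j$. Since $0<u_j<1$, both $j$ and $\bar j$ are occupied, so $q_j^*$ and $q_{\bar j}^*$ are positive. We conclude that $a_j^*<\infty$. Now (15) gives $(1-\theta_j)a_j^*\ge q_j^*>0$, which contradicts $\theta_j\ge1$. ∎

## 4. Application to random graph ensembles

### 4.1 Regular and Erdős–Rényi graphs

For $r$-regular graphs with $r\ge3$, the maximizers are $1$ and $0$. Only level $1$ is occupied, $W=(r-1)^{-1/2}$, and (19) gives $A=\sqrt{r-1}/r$. Theorem 4(d) then returns the value $\sqrt{r-1}/(\pi r)$ of the Kesten–McKay density at zero.

For Erdős–Rényi graphs, $k=1$ when $c\le e$ and $k=2$ when $c>e$ [8,17]. So Theorem 6(b) confirms the peaks found in [1] for every $c$.

These graphs are non-degenerate when $c\ne e$. For $c<e$ one has $\theta_1=(cu_1)^2<1$. For $c>e$, the distinct numbers $x=cu_1$ and $y=cu_2$ satisfy $xe^{-x}=ye^{-y}$. Their logarithmic mean is therefore $1$, and $\theta_1=xy<1$. In this phase, Theorem 4(d) shows that $\mu(0<|t|\le x)/x$ has a finite positive limit as $x\to0$.

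### 4.2 The threshold for almost perfect matchings

The absence of leaves does not guarantee an almost perfect matching [5]. For example, $\varphi(x)=\frac34x^3+\frac14x^{15}$ has $F(1/4)>0.01$, whereas regular graphs have $\epsilon_0=0$. The segment between this distribution and a $15$-regular one therefore crosses a threshold.

**Theorem 7:** Fix a finite set of degrees, all at least $3$. Let $\mathcal Q$ be a distribution on this set with $\epsilon_0=0$, and suppose that it is a limit of such distributions with $\epsilon_0>0$. Then $3\le k<\infty$. In particular $\liminf_{\beta\to\infty}e^{2\beta/3}\epsilon(\beta)>0$, so $\mu$ has no atom at zero but does not have a bounded density near zero.

*Proof.* For every distribution on this set, $0$ and $1$ are fixed points of $G\circ G$, with $F=0$ and $(G\circ G)'=0$ there. For distributions close to $\mathcal Q$, there is thus no other fixed point in a fixed neighbourhood of $\{0,1\}$. The maximizers of the approximating distributions must accumulate at an interior maximizer for $\mathcal Q$, which gives $k\ge3$.

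Since $F$ is a non-constant polynomial, $k$ is finite, and Theorem 6(a) applies. By (2), a bounded density near zero would give $\epsilon=O(z)$. ∎

Consider a non-degenerate threshold point with $k=3$. Its fields freeze on $\pm1/3$. For nearby distributions on the same degrees, $e_1=e_3=0$, and (4) reads
$$\epsilon^2(\epsilon-e_2)\sim A^3z^2 .$$
The law $\epsilon\sim Az^{2/3}$ therefore holds on both sides of the threshold, as long as $z^2\gg|e_2|^3$. When $z^2\ll|e_2|^3$, it crosses over to $\epsilon\sim A^{3/2}z/\sqrt{|e_2|}$ if $e_2<0$, and to $\epsilon-e_2\sim A^3z^2/e_2^2$ if $e_2>0$.

### 4.3 Ensembles with any number of levels

**Theorem 8:** For every $k\ge2$ there is a non-degenerate distribution with finite support, minimum degree at least $3$, $\epsilon_0=0$, and exactly $k$ maximizers. Its cavity fields freeze on the $k-1$ values $-1+2j/k$, $0<j<k$, each with positive weight.

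*Proof.* Let $m=k-1$. We use the degrees $d_i=R^{2i-1}$ for $1\le i\le m$, with $R$ a large integer. We specify the distribution through the sums $P_j=\sum_{i\le j}\mathcal Q(d_i)$. Put $P_0=0$, $P_m=1$, and
$$P_j=\frac jm+\frac{\tau_j}2,\qquad P_{m-j}=1-\frac jm+\frac{\tau_j}2\qquad(1\le j\le m/2),$$
with parameters $|\tau_j|\le1/(2m)$. Each $\mathcal Q(d_i)$ is at least $1/(2m)$. All estimates below are for $R\to\infty$, uniformly in $\tau$.

We have
$$G(u)=\sum_iw_i(1-u)^{d_i-1},\qquad w_i=\mathcal Q(d_i)d_i/c\asymp R^{2(i-m)}.$$
Let $t_j=w_1+\dots+w_j$, with $t_0=0$. For $i,j\ge1$,
$$d_it_j\asymp d_iw_j\asymp R^{2(i+j-m)-1}.\tag{20}$$

*The stable fixed points.* For $0\le j\le m$, let $I_j$ be the set of $u\in[0,1]$ such that
$$d_{m-j}u\le R^{-1/2}\qquad\text{and}\qquad d_{m-j+1}u\ge R^{1/2}.$$
The first condition is dropped for $j=m$ and the second for $j=0$. These are disjoint intervals. On $I_j$,
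$$G(u)=t_{m-j}\big(1+O(R^{-1/2})\big)+O(e^{-\sqrt R/2}),\qquad|G'(u)|\le Cw_{m-j}d_{m-j}+O(d_me^{-\sqrt R/2}),$$
where the term $w_{m-j}d_{m-j}$ is absent for $j=m$.

By (20), $G$ maps $I_j$ into $I_{m-j}$. Also $w_jd_jw_{m-j}d_{m-j}\asymp R^{-2}$ for $0<j<m$. So $G\circ G$ is a contraction of each $I_j$, with derivative $o(1)$. Its fixed point $y_j\in I_j$ depends continuously on $\tau$, and $G(y_j)=y_{m-j}$.

We have $y_0=0$, $y_m=1$ and $F(0)=F(1)=0$. For $0<j<m$ we have $y_j\sim t_j$ and $cy_jy_{m-j}=O(1/R)$. Therefore, for $1\le j\le m/2$,
$$F(y_j)=F(y_{m-j})=P_j+P_{m-j}-1+o(1)=\tau_j+o(1).$$
For large $R$, the map $\tau\mapsto(\tau_j-F(y_j))_j$ sends the parameter cube into itself. By Brouwer's theorem, we can choose $\tau$ so that $F(y_j)=0$ for all $j$.

*There are no other maximizers.* We claim that, for large $R$, every fixed point $u$ of $G\circ G$ with $F(u)\ge0$ lies in some $I_j$. Suppose this fails along a sequence $R\to\infty$, and put $v=G(u)$.

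Pass to a subsequence along which each $d_iu$ and each $d_iv$ is either bounded or tends to infinity. Let $\alpha$ be the number of bounded $d_iu$, and $\alpha'$ the number of bounded $d_iv$. Then
$$F(u)=\sum_i\mathcal Q(d_i)\Big[(1-u)^{d_i}+d_iu(1-u)^{d_i-1}+(1-v)^{d_i}\Big]-1\le P_\alpha+P_{\alpha'}-1+o(1).$$
Since $|P_j-j/m|\le1/(4m)$, the assumption $F(u)\ge0$ forces $\alpha+\alpha'\ge m$.

If $\alpha\ge1$, then $v=G(u)\ge w_\alpha/C$, and (20) gives $d_{m-\alpha+1}v\ge R/C$. Thus $\alpha+\alpha'=m$, which is also immediate when $\alpha=0$. In the same way, $d_{\alpha+1}u\ge R/C$ if $\alpha'\ge1$.

Moreover, if $\alpha\ge1$, the bound on $v$ gives $u=G(v)\le t_{\alpha'}+e^{-R/C}$, so $d_\alpha u=O(1/R)$. Hence $u\in I_{\alpha'}$, a contradiction.

The maximizers are therefore exactly $y_0,\dots,y_m$, and they are non-degenerate. Theorem 4(a) gives the fields. ∎

## 5. Conclusion and discussion

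For non-degenerate degree distributions, one integer fixes the exponents of the matching problem at low temperature. With $k$ maxima of $F$, the cavity fields are spaced by $2/k$ and the excess energy decays as $e^{-2\beta/k}$. Each additional unmatched vertex gains an entropy of about $\frac k2\log(1/\delta)$. The fields can be fractional although the replica symmetric solution is exact. There is no conflict with the integrality of energy differences on a finite graph, because $N\to\infty$ is taken before $\beta\to\infty$.

Three questions are left open.

1. For $k\ge3$ with a degenerate maximum, Lemmas 2–4 still give the weights of the peaks, but we have not determined their positions.
2. The function $F$ is constant when $g(x)=px/(1-(1-p)x)$, an exceptional family noted in [9]. Our results do not cover it. They suggest that its fields have a continuous limit law.
3. Theorem 4(d) concerns the integrated limiting spectrum. It suggests that, on the finite graphs of Theorem 8, the smallest eigenvalues in absolute value are of order $N^{-k/2}$, apart from a few exceptional modes. We have not proved this.
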